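# A SHORT PROOF THAT CHAIN-OF-THOUGHT REDUCES LEARNING TO THE HARDEST STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Li and Wipf (2025) state that a Transformer given chain-of-thought (CoT) demonstrations can efficiently learn any task that splits into finitely many steps, each efficiently learnable by kernel gradient descent. The sample complexity is that of the hardest step. We give a self-contained proof of about one page, with the same depth and embedding size and with attention layers only. Summing the gradient updates shows that a single attention layer can evaluate a trained predictor at any point. Each step can therefore be trained first and applied afterwards, so the training dynamics of the composed predictor never arise. The triangle inequality in $L^2$ finishes the proof. It also gives the sharp constant in the sample complexity, which corrects the stated one by a factor of less than six.

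## 1 INTRODUCTION

A worked solution tells a learner more than an answer does. CoT prompting (Wei et al., 2022) uses this by showing a model the intermediate results of each example. Yang, Li and Wipf (2025), henceforth YLW, explain the benefit by a reduction: a Transformer can learn each step from its own input-output pairs and then compose the results.

Their argument follows every partial composition of the predictors while the weights change. This is delicate, because the demonstrations must train on the *true* previous step while the query must use its *predicted* previous step, and one attention head has to serve both. This raises a question:

> *Can the theorem be proved without following the query through training?*

**Problem Setup.** The target is a composition $f=f_k\circ\cdots\circ f_1$. The model receives $N$ independent examples with all intermediate values, and a fresh input $x$. It must approximate $f(x)$ in one forward pass.

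### 1.1 Contributions

**Main Results.** We reprove both halves of YLW's result. (Their statement and equation numbers refer to the version submitted for review; the proceedings version may differ.)

1. Their main theorem, Theorem 3, follows from one identity, one triangle inequality and a union bound. (Section 3)
2. Their lower bound and parity separation, Theorem 4 and Corollary 5, follow from Cauchy–Schwarz and Parseval. (Section 4)

**What Becomes Simpler.** We keep YLW's plan of simulating the learner and bounding its error. Identity (3) below replaces their three-case analysis of how a weight update moves the earlier, current and later predictions. Measuring error by a norm, and not its square, replaces their two-step lemma and its extension to $k$ steps by a one-line recursion.

The shorter proof also closes two gaps. YLW's weights do not pass the query's prediction on to the next step, and their choice of accuracies drops a factor of $k$ (Appendix B).

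### 1.2 Related Work

That an attention layer can take a gradient step is due to von Oswald et al. (2023), and for general kernels to Cheng et al. (2024). We use and reprove their construction for the first reasoning step. The dual form of kernel gradient descent is classical (see Yao et al., 2007). The closest construction to ours is that of Yan et al. (2026), who solve a single kernel regression by storing dual coefficients in the demonstrations and then reading out at the query. They use MLPs, indicator coordinates and bounded data, none of which is needed for the unnormalized attention considered here.

Propagating errors through Lipschitz maps is standard, and versions for CoT appear in Tong et al. (2026), Zhang et al. (2026) and Li et al. (2026). For discrete tokens, Malach (2024) reduces learning a chain to learning its steps; see also Wies et al. (2023) and Joshi et al. (2025). Those three papers concern learning by training, not within a forward pass. We know of no proof of the in-context theorem besides YLW's. In Section 4, the quantity $\mathrm{Var}(\mathcal P)$ is from Malach and Shalev-Shwartz (2022), and the dimension count for parities is a known argument (Barron, 1993; Hsu, 2021).

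## 2 PRELIMINARIES

The setting is that of YLW.

**Tasks and Decompositions.** A task $\mathcal P$ is a family of pairs $(f,\mathcal D)$ of a target function and an input distribution. A decomposition writes each target as $f_k\circ\cdots\circ f_1$ with $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$. Put $F_i=f_i\circ\cdots\circ f_1$, $F_0=\mathrm{id}$ and $d=d_0+\cdots+d_k$. The subtask $\mathcal P_i$ consists of the pairs $(f_i,\text{law of }F_{i-1}(x))$. A CoT demonstration is $(z_0,\dots,z_k)$ with $z_i=F_i(x)$ and $x\sim\mathcal D$.

**Transformers.** There are $N$ demonstration tokens $e^{(1)},\dots,e^{(N)}$ and a query token $(x,0,\dots,0)$, all embedded by the same linear map. A layer updates every token $e$ simultaneously, attending to the demonstrations only:

$$e\leftarrow e+\sum_{j=1}^N W_Ve^{(j)}\,\sigma\big(W_Ke^{(j)},W_Qe\big).\tag{1}$$

Here $\sigma$ is the layer's attention kernel, for example a function of the inner product. The output is a block of coordinates of the final query token.

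**Definition 1 (Learnability).** *The error of $h$ on $(f,\mathcal D)$ is $\frac12\mathbb E_{x\sim\mathcal D}\|h(x)-f(x)\|^2$. An algorithm learns $\mathcal P$ with sample complexity $N(\delta,\epsilon)$ if, for each member of $\mathcal P$, given at least that many i.i.d. examples, it has error at most $\epsilon$ with probability at least $1-\delta$. It is efficient if its sample complexity is polynomial in $1/\delta$ and $1/\epsilon$ and it runs in polynomial time. A Transformer learns $\mathcal P$ in context if its forward pass is such an algorithm.*

As usual, a learner's settings (step size, number of iterations, Transformer weights) may depend on $N,\delta,\epsilon$, but not on $(f,\mathcal D)$.

## 3 LEARNABILITY FROM TASK DECOMPOSITION

We define the step learners (Section 3.1), realize them in a Transformer (Section 3.2), and state the theorem (Section 3.3). The complete proof is in Appendices A.1 and A.2.

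### 3.1 The Step Learners

Fix feature maps $\phi_i:\mathbb R^{d_{i-1}}\to\mathbb R^K$. The learner $\mathcal A_i$ starts from $W=0$ and takes $t$ gradient steps of size $\eta$ on

$$\tfrac12\sum_{j=1}^N\big\|W\phi_i(z_{i-1}^{(j)})-z_i^{(j)}\big\|^2 .$$

Write $h_{i,s}=W_{i,s}\phi_i$ for the predictor after $s$ steps, and $h_i=h_{i,t}$. YLW's algorithm $\mathcal A_{\rm CoT}$ returns $h_k\circ\cdots\circ h_1$. We make their three assumptions:

- The iterates satisfy $\|W_{i,s}\|_2\le B$.
- The maps $\phi_2,\dots,\phi_k$ are Lipschitz, so $h_i$ is $L_i$-Lipschitz with $L_i=B\,\mathrm{Lip}(\phi_i)$ for $i\ge2$.
- Attention matches the features: the layers for step $i$ use $\sigma=\kappa_i$, where $\kappa_i(u,v)=\phi_i(u)^\top\phi_i(v)$.

Multiplying the gradient update by $\phi_i(u)$ gives, for every $u$,

$$h_{i,s+1}(u)=h_{i,s}(u)+\eta\sum_j\big(z_i^{(j)}-h_{i,s}(z_{i-1}^{(j)})\big)\,\kappa_i(z_{i-1}^{(j)},u).\tag{2}$$

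Add up the first $s$ of these equations. With $H_{i,s}=\sum_{r<s}h_{i,r}$, this gives

$$\boxed{\;h_{i,s}(u)=\eta\sum_j\big(s\,z_i^{(j)}-H_{i,s}(z_{i-1}^{(j)})\big)\,\kappa_i(z_{i-1}^{(j)},u).\;}\tag{3}$$

### 3.2 Realization by Transformers

**Lemma 1 (Train, Then Apply).** *For every $\gamma>0$ there is a single-head, attention-only Transformer of depth $kt$ and embedding size at most $2d$ whose final query token contains vectors $\hat z_1,\dots,\hat z_k$ with*

$$\hat z_1=h_1(x),\qquad \|\hat z_i-h_i(\hat z_{i-1})\|\le\gamma\,tB\,\|\phi_i(0)\|\quad(2\le i\le k).$$

*With embedding size at most $3d$, the right side can be replaced by $0$.*

**Proof Idea.** Suppose each demonstration stores its own value of the running sum $H_{i,s}$. Then (3) is one attention layer, and we are free to choose $u$. Taking $u$ to be the true previous step produces the next term of the running sum. After $t-1$ such layers, we take $u$ to be the predicted previous step. Storing the sum at a small scale $\gamma$ lets it share coordinates with the answer.

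### 3.3 The Hardest Step Sets the Sample Size

Let $S=\sum_{j=1}^k\prod_{i=j+1}^kL_i$, where the empty product is $1$.

**Theorem 2 (Learnability with CoT).** *Suppose $\mathcal P$ has a decomposition in which each $\mathcal A_i$ efficiently learns $\mathcal P_i$, with sample complexity $N_i$. Fix any $C>S^2$. Given CoT demonstrations, the Transformer of Lemma 1 with depth $kt$, embedding size at most $2d$ and suitable $\gamma$ efficiently learns $\mathcal P$ in context, with sample complexity*

$$N(\delta,\epsilon)=\max_{i\in[k]}N_i(\delta/k,\ \epsilon/C).$$

**The Constant.** YLW state this formula with $c_k=2\max_{j\in[k]}\prod_{i=j+1}^k(2L_i^2)$ in place of $C$, although their calculation supports only $kc_k$. Theorem 2 improves on $kc_k$, and it gives $c_k$ itself whenever $c_k>S^2$. In general $c_k$ is too small.

**Proposition 3 (Sharpness).** *We always have $S^2<\min\{k,6\}\,c_k$. For every $k$ there is a task with all $L_i=1$ on which the formula of Theorem 2 fails for every $C<S^2=k^2$, even when $\mathcal A_{\rm CoT}$ is computed exactly. In particular, it fails for $c_3=8$.*

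## 4 LIMITS OF LEARNING WITHOUT CHAIN-OF-THOUGHT

This section treats YLW's complementary hardness results. It is not needed for Theorem 2.

### 4.1 A General Lower Bound

Let the targets take values in $\{\pm1\}$. Consider predictors $h=w^\top(\phi\circ g)$, where $\|w\|\le B$, $\phi$ takes values in $[-1,1]^K$, and the first step $g$ lies in a fixed finite set $\mathcal G$. Without CoT, $\mathcal G=\{\mathrm{id}\}$. For any fixed probability distribution on $\mathcal P$, put

$$\mathrm{Var}(\mathcal P)=\sup_{|\psi|\le1}\ \mathbb E_{(f,\mathcal D)}\big(\mathbb E_{x\sim\mathcal D}[f(x)\psi(x)]\big)^2 .$$

**Theorem 4 (Lower Bound).** *On some member of $\mathcal P$, every such predictor has error at least $\frac12-B\sqrt{K|\mathcal G|\,\mathrm{Var}(\mathcal P)}$.*

### 4.2 Example: Parities

The parity task consists of the functions $\chi_T(x)=\prod_{l\in T}x[l]$ for $T\subseteq[n]$, with $x$ uniform on $\{\pm1\}^n$. YLW's decomposition first replaces the coordinates outside $T$ by $1$ and then multiplies all coordinates.

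**Corollary 5 (Separation).** *Without CoT, for any $K$ real features, there is a parity on which all their linear combinations have error at least $\frac12(1-K/2^n)$. With CoT and $B=K=n+1$, a two-layer Transformer learns parities in context from $\mathrm{poly}(n,1/\delta,1/\epsilon)$ examples.*

## 5 CONCLUSION AND DISCUSSION

Once gradient descent is written in the summed form (3), training a step and applying it are the same attention operation at different points. The hardest-step theorem then needs only the triangle inequality and a union bound. Like the original, the result concerns the existence of weights, in exact arithmetic and with attention matched to the features. It does not say that pretraining finds those weights.

## A PROOFS

### A.1 Lemma 1: Train, Then Apply

Append to each token $(z_0,\dots,z_k)$ zero blocks $b_1,\dots,b_k$ with $b_i\in\mathbb R^{d_i}$. For $i=1,\dots,k$ in turn, we use $t$ layers of the form

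$$b_i\leftarrow b_i+\sum_jv^{(j)}\,\kappa_i(z_{i-1}^{(j)},u),$$

where $v$ and $u$ are linear functions of a token. This is (1) with $W_Ke=z_{i-1}$, $W_Qe=u$, and $W_Ve$ equal to $v$ placed in block $b_i$. No other block changes.

*Step $1$.* Take $v=\eta(z_1-b_1)$ and $u=z_0$ in all $t$ layers. By (2) and induction, every token has $b_1=h_{1,s}(z_0)$ after $s$ layers. So the query ends with $b_1=\hat z_1=h_1(x)$.

*Step $i\ge2$.* Let $v_s=\eta(sz_i-b_i/\gamma)$. In layer $s$ take

$$(v,u)=\begin{cases}(\gamma v_s,\ z_{i-1})&\text{if }s<t,\\ (v_t,\ b_{i-1})&\text{if }s=t.\end{cases}$$

We claim that before layer $s$, every token has $b_i=\gamma H_{i,s}(z_{i-1})$. For $s=1$ both sides are zero. If the claim holds for some $s<t$, then by (3) layer $s$ adds $\gamma h_{i,s}(z_{i-1})$, which gives the claim for $s+1$.

By (3) again, layer $t$ adds $h_i(b_{i-1})$. The query has $z_{i-1}=0$ and $b_{i-1}=\hat z_{i-1}$, so its block $b_i$ ends as

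$$\hat z_i=h_i(\hat z_{i-1})+\gamma H_{i,t}(0),\qquad\text{and}\qquad\|H_{i,t}(0)\|\le tB\|\phi_i(0)\|.$$

For the exact version, let layer $t$ write into a fresh zero block, from which the next step then reads $\hat z_i$. This removes the term $\gamma H_{i,t}(0)$ and uses at most $d$ more coordinates. ∎

### A.2 Theorem 2: Learnability with CoT

Put $a=\sqrt{2\epsilon}/S$. Since $C>S^2$, we can choose $\gamma>0$, independently of $(f,\mathcal D)$, such that

$$\sqrt{2\epsilon/C}+\gamma\,tB\|\phi_i(0)\|\le a\qquad\text{for all }i.$$

Fix $(f,\mathcal D)\in\mathcal P$ and take $N\ge\max_iN_i(\delta/k,\epsilon/C)$ demonstrations. For each $i$, the pairs $(z_{i-1}^{(j)},z_i^{(j)})$ are i.i.d. examples from a member of $\mathcal P_i$. By a union bound, with probability at least $1-\delta$,

$$\|h_i\circ F_{i-1}-F_i\|_{L^2(\mathcal D)}\le\sqrt{2\epsilon/C}\qquad\text{for all }i.$$

Fix such a sample. Regard $\hat z_i$ as a function of $x$, with $\hat z_0=x$, and let $E_i=\|\hat z_i-F_i\|_{L^2(\mathcal D)}$. Apply the triangle inequality and Lemma 1 to

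$$\hat z_i-F_i=\big(\hat z_i-h_i\circ\hat z_{i-1}\big)+\big(h_i\circ\hat z_{i-1}-h_i\circ F_{i-1}\big)+\big(h_i\circ F_{i-1}-F_i\big).$$

This gives $E_1\le a$ and $E_i\le L_iE_{i-1}+a$ for $i\ge2$. Hence $E_k\le Sa=\sqrt{2\epsilon}$, and the output $\hat z_k$ has error $E_k^2/2\le\epsilon$.

The sample complexity is polynomial because each $N_i$ is. The forward pass computes $ktN(N+1)$ attention terms, and $t$ is at most the running time of $\mathcal A_1$. So it runs in polynomial time. ∎

### A.3 Proposition 3: Sharpness

By the definition of $c_k$, we have $\prod_{i>j}L_i\le\sqrt{c_k}\,2^{-(k-j+1)/2}$. Thus $S\le\sqrt{c_k}\sum_{m=1}^k2^{-m/2}$. The sum is less than $1+\sqrt2<\sqrt6$, and by Cauchy–Schwarz it is less than $\sqrt k$.

For the example, let every $f_i$ and $\phi_i$ be the identity on $\mathbb R$, and let $x=1$ surely. Take $B=t=1$ and $\eta=(N-1)/N^2$. Then $h_i(u)=(1-1/N)u$, whose error is $1/(2N^2)$. For $\epsilon=C/(2N^2)$, the formula therefore prescribes $N$ examples. The composition, which Lemma 1 computes exactly since $\phi_i(0)=0$, has error

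$$\tfrac12\big(1-(1-1/N)^k\big)^2=\frac{k^2-o(1)}{2N^2}.$$

If $C<k^2$, this exceeds $\epsilon$ for large $N$. ∎

### A.4 Theorem 4: Lower Bound

Let $R=\sum_{g\in\mathcal G}\|\mathbb E_x[f(x)\phi(g(x))]\|^2$. This is a sum of $K|\mathcal G|$ squared correlations, each with average at most $\mathrm{Var}(\mathcal P)$ over $\mathcal P$. So $R\le K|\mathcal G|\,\mathrm{Var}(\mathcal P)$ for some member of $\mathcal P$. On that member, Cauchy–Schwarz gives

$$\tfrac12\mathbb E(h-f)^2\ge\tfrac12-\mathbb E[fh]\ge\tfrac12-B\sqrt R.\qquad∎$$

### A.5 Corollary 5: Separation

**Without CoT.** Let $\psi_1,\dots,\psi_r$, with $r\le K$, be an orthonormal basis for the span of the features. The squared distance from $\chi_T$ to this span is $1-\sum_m\langle\psi_m,\chi_T\rangle^2$. The parities form an orthonormal basis, so by Parseval the average of this quantity over $T$ is $1-r/2^n$. Some $T$ attains at least the average.

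**With CoT.** Take $t=1$ and $\eta=1/N$, so that $W_{i,1}=\frac1N\sum_jz_i^{(j)}\phi_i(z_{i-1}^{(j)})^\top$.

Let $\phi_1(x)=(x,1)$. Its coordinates are orthonormal, and $f_1=W^*\phi_1$ for some matrix $W^*$. Hence $\mathbb EW_{1,1}=W^*$. Each entry of $W_{1,1}$ is an average of $N$ independent signs. So $\|W_{1,1}\|_2\le n+1$, and the error $\frac12\|W_{1,1}-W^*\|_F^2$ has mean at most $n(n+1)/(2N)$. By Markov's inequality, $N\ge n(n+1)/(2\delta\epsilon)$ suffices for this step.

Let $\phi_2(z)=\big(\prod_l\mathrm{clip}(z[l]),0,\dots,0\big)$, where clip projects onto $[-1,1]$. This map is $\sqrt n$-Lipschitz, and its first coordinate equals the label on the cube. So $W_{2,1}=(1,0,\dots,0)$ and the second step has error zero.

Now apply Theorem 2, with $S\le1+(n+1)\sqrt n$. ∎

## B COMPARISON WITH THE ORIGINAL ARGUMENT

**The Construction.** YLW give each intermediate step a residual block and a block holding $z_i$. In the query, the latter is zero (their Eq. 27). Their value matrices write only to residual blocks (Eq. 28), and their attention for step $i$ reads only the block holding $z_{i-1}$ (Eq. 29). For $k\ge2$, the final query block is therefore $-h_k(0)$, whatever $x$ is. In Lemma 1, the last layer of each step supplies the missing evaluation at $\hat z_{i-1}$.

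**The Accuracies.** Their Eq. 45 bounds the total error by $c_k\sum_i\epsilon_i$. Setting $\epsilon_i=\epsilon/c_k$ then gives $k\epsilon$, not $\epsilon$. Proposition 3 shows that some correction is necessary and that a factor of six always suffices.
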